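# Characteristic Data for Word Equations and Their Applications to Invariant Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjunctions of solvable tuple patterns (STPs) can be learned from positive samples, but they cannot express even the list invariant $l_1l_2=r_1r_2$. We show that positive samples suffice for arbitrary word equations over a finite alphabet, with constants and without reversal. Our main theorem is a dual of Ehrenfeucht's compactness theorem: every system of word equations has a finite set of solutions such that any equation true on that set is true on all solutions. More precisely, if a system $\mathcal E$ has a solution violating $k$ given equations, however long, then it has one of length at most $C\|\mathcal E\|$. The constant $C$, which we do not compute, depends only on the alphabet, on $k$, and on the numbers of variables and variable occurrences of $\mathcal E$. Consequently, for each fixed $k$, disjunctions of $k$ conjunctions of word equations and reversal-free STPs are identifiable in the limit from positive data. It also follows that every finitely generated residually free monoid embeds in a finite direct product of free monoids.

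## 1 Introduction

### 1.1 Background

A data-driven verifier guesses an invariant from a few runs of a program and then checks the guess. Runs provide only positive samples, so the method needs a class of relations that such samples can determine. For lists, Kobayashi, Sato, Shinohara and Yoshinaka [14] introduced one: solvable tuple patterns (STPs) and their conjunctions (CSTPs). They left disjunctions, and the use of other learnable classes, for future work.

The following OCaml function shows what is missing.

```ocaml
let resplit n l1 l2 = let l = l1 @ l2 in (take n l, drop n l)
```

Its result $(r_1,r_2)$ satisfies $l_1l_2=r_1r_2$. No nontrivial CSTP holds here, since no inference rule of [14] applies to the samples $(ab,c,a,bc)$ and $(d,ef,de,f)$. The natural language for such invariants is that of word equations, which [14] already uses for checking guesses. Can positive samples determine them too?

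There is reason for doubt. In the free group on $a,b$, the disjunction $u=1\lor v=1$ holds exactly when $u$ commutes with $v$, $ava^{-1}$ and $bvb^{-1}$. Every finite relation is therefore defined by group equations, and Gold's theorem [11] rules out learning from positive data. Any positive answer has to distinguish free monoids from free groups.

### 1.2 Our Approach

Ehrenfeucht's compactness theorem [1, 12] says that finitely many *equations* suffice to test whether a tuple solves a system. We prove that finitely many *solutions* suffice to test whether an equation follows from a system.

Suppose that $\mathcal E$ does not imply $E$, and that the shortest counterexample is very long compared with $\mathcal E$. The usual bounds on shortest solutions do not help, because $E$ may be longer still. We reach a contradiction in three steps.

1. Powers of a word $c$ can be inserted into the counterexample at boundedly many places without violating $\mathcal E$.
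2. If $E$ holds along such a family, the inserted powers on its two sides must line up. This breaks $E$ into local matrix identities whose degree does not depend on $E$.
3. An identity of bounded degree that holds for all much shorter solutions also holds for the long one.

### 1.3 Contributions and the Organization of This Paper

Equations and STPs are reversal-free throughout. Our results are as follows.

- A bound on shortest counterexamples that does not depend on the lengths of the refuted equations (Theorem 2.1).
- Finite characteristic data, and learnability from positive samples, for bounded disjunctions of conjunctions of word equations and STPs (Theorems 4.1 and 4.2).
- A characterization of finitely generated residually free monoids (Theorem 4.3).

Section 2 states the main theorem and Section 3 proves it. Section 4 gives the applications, Section 5 discusses related work, and Section 6 concludes. The auxiliary results of Section 3 are proved in Appendix A.

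## 2 Word Equations and Characteristic Data

Fix a finite alphabet $\Sigma$ with at least two letters. An *equation* $U=V$ is a pair of words made of letters and variables. A *system* $\mathcal E$ is a finite set of equations together with a finite list of variables, some of which may not occur. Its size $\|\mathcal E\|$ is one plus the total length of its equations. It has *width at most $n$* if it has at most $n$ variables and at most $n$ occurrences of variables.

An assignment $h$ maps the variables to $\Sigma^*$. We identify it with a tuple and put $|h|=\sum_x|h(x)|$. Given equations $E_1,\dots,E_k$ in the variables of $\mathcal E$, a *counterexample* to $\mathcal E\Rightarrow E_1\lor\dots\lor E_k$ is a solution of $\mathcal E$ that violates every $E_i$.

**Theorem 2.1 (short counterexamples).** *For all $n,k\ge1$ there is a constant $C=C(\Sigma,n,k)$ with the following property. If $\mathcal E$ has width at most $n$ and $\mathcal E\Rightarrow E_1\lor\dots\lor E_k$ has a counterexample, then it has one of length at most $C\|\mathcal E\|$.*

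The $E_i$ may have any length and any number of variable occurrences. Thus the solutions of length at most $C\|\mathcal E\|$ are *characteristic data* for $\mathcal E$: a disjunction of $k$ equations that holds on them holds on all solutions.

**Example 2.1.** For $xa=ax$ and $k=1$, the samples $a$ and $aa$ suffice, by Lemma 3.1 below. For general $k$ more than $k$ samples are needed, because any $k$ of them satisfy some disjunction $x=a^{i_1}\lor\dots\lor x=a^{i_k}$. So $C$ must depend on $k$. □

## 3 Shortest Counterexamples

### 3.1 Periodicity

The first lemma is a form of a lemma of Dąbrowski and Plandowski [6].

**Lemma 3.1 (alignment).** *Let $c$ be a nonempty word and let $u_i,v_i\in\Sigma^*$. Suppose that*
$$u_0zu_1\cdots zu_e=v_0zv_1\cdots zv_{e'}$$
*holds at $z=c^s$ for two values $s\ge1$. Then it holds for all $s\ge0$, and $e=e'$. Moreover, for $1\le t\le e$, the element $(u_0\cdots u_{t-1})^{-1}(v_0\cdots v_{t-1})$ of the free group commutes with $c$.*

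**Lemma 3.2 (aperiodicity).** *For all $n,k$ there is $K\ge2$ such that every shortest counterexample $h$ in the setting of Theorem 2.1 satisfies:*

> (AP) *No factor of any $h(x)$ of length $r\ge K\|\mathcal E\|$ has a period at most $r/K$.*

### 3.2 Passing to the Limit

Suppose that Theorem 2.1 fails for some $n,k$. For each $j$, choose an implication with premise $\mathcal E_j$ whose shortest counterexample $h_j$ has length greater than $j\|\mathcal E_j\|$. Equations of $\mathcal E_j$ without variables are true, and we drop them.

Fix a nonprincipal ultrafilter on $\mathbb N$, and say "almost all $j$" for a set in it. A *hyperword* is a sequence of words, and a *hyperinteger* is a sequence of integers. Operations act componentwise, and a statement holds if it holds for almost all $j$. The words *finite* and *ordinary* refer to numbers and objects independent of $j$. For the rest of this section, solutions take hyperwords as values.

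Our sequences define $\mathcal E$, $E_1,\dots,E_k$ and a shortest counterexample $h$ satisfying (AP). Put $N=|h|$. A hyperinteger $a$ is *negligible* if $a_j/N_j\to0$ along the ultrafilter. A hyperword or assignment is negligible if its length is.

There are only finitely many ways to arrange at most $n$ variable occurrences in equations. Hence $\mathcal E$ is a finite system whose constants are negligible hyperwords. The $E_i$ may have infinitely many variable occurrences.

**Proposition 3.3 (pumping).** *There exist:*

- *finitely many non-negligible, non-overlapping factors $w_1,\dots,w_m$ of the words $h(x)$, with $m\ge1$;*
- *factorizations $w_i=w_{i,0}\cdots w_{i,d_i}$ with each $d_i\ge1$ finite, and a nonempty factor $c$ of some $h(x)$;*
- *a finite system $\mathcal F$ in variables $y_1,\dots,y_m$ with negligible constants.*

*They have the following properties, where $\sigma(x)$ denotes $h(x)$ with each chosen factor $w_i$ replaced by $y_i$.*

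1. *If $\gamma$ solves $\mathcal F$, then $\gamma\circ\sigma$ solves $\mathcal E$.*
2. *For every $s\ge0$, the assignment $y_i\mapsto w_{i,0}c^sw_{i,1}\cdots c^sw_{i,d_i}$ solves $\mathcal F$.*
3. *No $w_i$ is a factor of a power of $c$.*

Fix an embedding of the free group on $\Sigma$ into $\mathrm{SL}_2(\mathbb Z)$, and identify words with their matrices. By a *polynomial* we mean one of finite degree, with hyperinteger coefficients, in the matrix entries of finitely many variables. A finite product of variables, hyperword constants and their inverses has polynomial entries.

**Lemma 3.4 (density).** *Let $\mathcal G$ be a finite system with negligible constants. Let $\gamma_0$ be a solution whose values are factors of the words $h(x)$. Every polynomial that vanishes at all negligible solutions of $\mathcal G$ vanishes at $\gamma_0$.*

### 3.3 Proof of Theorem 2.1

Apply Proposition 3.3 and write $c=ac'$ with $a\in\Sigma$. Introduce variables $y_{i,t}$, $y$ and $z$, put $\mathbf c=ay$, and let
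$$\pi(y_i)=y_{i,0}\,z\,y_{i,1}\cdots z\,y_{i,d_i}.$$
Let $\mathcal G$ be the union of the systems obtained from $\pi(\mathcal F)$ by setting $z=\mathbf c^s$ for $s=1,\dots,k+1$. It has the solution $\gamma_0$ given by $y_{i,t}\mapsto w_{i,t}$ and $y\mapsto c'$.

Call a solution of $\mathcal G$ *$\kappa$-good* if it satisfies $\pi\sigma(E_\kappa)$ with $z=\mathbf c^s$ for two of these values of $s$. A negligible solution of $\mathcal G$ gives $k+1$ solutions of $\mathcal E$. Each is shorter than $h$, and so satisfies some $E_\kappa$. By the pigeonhole principle, every negligible solution is $\kappa$-good for some $\kappa$.

We claim that for each $\kappa$ some polynomial $f_\kappa$ vanishes at all $\kappa$-good solutions but not at $\gamma_0$. The product $f_1\cdots f_k$ then contradicts Lemma 3.4, which proves the theorem.

Suppose that the claim fails for $\kappa$, so that:

> (∗) Every polynomial identity true at all $\kappa$-good solutions is true at $\gamma_0$.

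We show that $h$ satisfies $E_\kappa$, which is absurd.

**Local identities.** Applying (∗) to $1=0$ shows that a $\kappa$-good solution exists. By Lemma 3.1, $\pi\sigma(E_\kappa)$ therefore has the form
$$U_0zU_1\cdots zU_e=V_0zV_1\cdots zV_e$$
for a hyperinteger $e$, where $z$ does not occur in any $U_t$ or $V_t$. Since every $d_i\ge1$, each $U_t$ and $V_t$ has at most two variable occurrences. Put
$$P_t=U_0\cdots U_{t-1},\quad Q_t=V_0\cdots V_{t-1},\quad \alpha_t=P_t\mathbf cP_t^{-1},\quad \beta_t=Q_t\mathbf cQ_t^{-1},$$
and write $P=P_{e+1}$ and $Q=Q_{e+1}$. Our goal is $P=Q$ at $\gamma_0$.

By Lemma 3.1, every $\kappa$-good solution satisfies $P=Q$ and $\alpha_t=\beta_t$ for $1\le t\le e$. If $e$ is finite, (∗) applies to $P=Q$ directly. Otherwise let $L=2\max_i d_i$. Every $\kappa$-good solution satisfies:

- **(a)** $\alpha_t=\beta_t$ for $1\le t\le L+1$;
- **(b)** $\operatorname{tr}(\alpha_t^{i}\alpha_{t+L}^{i'}\alpha_{t+L+1})=\operatorname{tr}(\beta_t^{i}\beta_{t+L}^{i'}\beta_{t+L+1})$ for $i,i'\in\{0,1\}$ and $1\le t<e-L$;
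- **(c)** $P^{-1}\alpha_tP=Q^{-1}\beta_tQ$ for $t\in\{e-L,e\}$.

Each of these identities has finite degree. In (b), the long prefixes $P_t$ and $Q_t$ disappear because the trace is invariant under conjugation. In (c), they cancel. By (∗), all the identities hold at $\gamma_0$, and from now on we evaluate there.

**From local to global.** The elements $\alpha_t$ and $\alpha_{t+L}$ do not commute. Otherwise $c$ would commute with $RcR^{-1}$, where $R=U_t\cdots U_{t+L-1}$. Maximal cyclic subgroups of a free group are malnormal, so $R$ would be a power of the primitive root of $c$. But $R$ contains a whole $w_i$ by the choice of $L$, contrary to Proposition 3.3(3).

Two noncommuting elements $A,B$ of our free group generate a nonsolvable group, so they have no common complex eigenvector. By Burnside's theorem they generate the full algebra of $2\times2$ matrices. By the Cayley–Hamilton theorem, this algebra is spanned by $I,A,B,AB$.

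The trace form is nondegenerate. Hence, if $\alpha_t=\beta_t$ and $\alpha_{t+L}=\beta_{t+L}$, then (b) gives $\alpha_{t+L+1}=\beta_{t+L+1}$. Together with (a), this shows that there is no least hyperinteger $t\in[1,e]$ with $\alpha_t\ne\beta_t$. If any such $t$ existed, a least one could be chosen componentwise. So $\alpha_t=\beta_t$ for all $t\le e$.

By (c), $QP^{-1}$ now commutes with both $\alpha_{e-L}$ and $\alpha_e$. Centralizers of nontrivial elements of a free group are cyclic, so $P=Q$. ∎

## 4 Applications

### 4.1 Characteristic Data for Disjunctive Invariants

Fix an arity $n$. A *basic relation* is defined by a finite conjunction of equations in $x_1,\dots,x_n$ and conditions $(x_1,\dots,x_n)\in\mathcal L(t)$, where $t$ is an STP. Let $\mathcal H_k$ be the class of unions of at most $k$ basic relations.

Following [13], call a relation *expressible* if it is defined by an existentially quantified Boolean combination of equations. Since $\Sigma$ is finite, a disequation can be replaced by a finite disjunction describing its first mismatch. Every expressible relation is thus a finite union of projections of solution sets of systems.

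We use two facts from [14].

- The language of an STP and its complement are expressible (proof of Theorem 3.10).
- Every nonempty finite set of tuples lies in a least CSTP language. Along an increasing sequence of such sets, these languages are eventually constant (Theorem 3.3 and Lemma A.18).

**Theorem 4.1 (characteristic data).** *For every expressible relation $R$ and every $k\ge1$, there is a finite $T\subseteq R$ such that $T\subseteq H$ implies $R\subseteq H$ for all $H\in\mathcal H_k$.*

*Proof.* By distributivity, it suffices to treat disjunctions of $k$ equations and $m$ STPs for each $m\le k$. We use induction on $m$, for all $R$ at once. For $m=0$, apply Theorem 2.1 to each of the systems whose projections make up $R$.

Let $m>0$ and suppose that no $T$ exists. Enumerate $R$. For each $j$, choose a disjunction $H_j=\mathcal L(t_j)\cup H'_j$ that contains the first $j$ elements of $R$ but not all of $R$. Let $S$ be the set of tuples lying in $\mathcal L(t_j)$ for almost all $j$.

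If $S$ is nonempty, the second fact gives a finite $S_0\subseteq S$ whose least CSTP language contains $S$. For almost all $j$, the set $\mathcal L(t_j)$ contains $S_0$, and hence contains that language. So $S$ is empty or a CSTP language, and $S\subseteq\mathcal L(t_j)$ for almost all $j$.

By the first fact, $R\setminus S$ is expressible. Let $T'$ be the finite set given for it by the induction hypothesis. For almost all $j$, $T'$ is contained in $H_j$ and disjoint from $\mathcal L(t_j)$. Then $T'\subseteq H'_j$, so $R\setminus S\subseteq H'_j$. This gives $R\subseteq H_j$, a contradiction. ∎

**Example 4.1.** The relation among the four lists of `resplit` is expressible. So is the input-output relation of any program on $\Sigma^*$ built from constants, concatenation, list pattern matching and equality tests, without loops or recursion. For each $k$, such a program has a single finite test suite that is complete for all postconditions in $\mathcal H_k$. □

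### 4.2 Learnability

A class is *identifiable in the limit from positive data* [11] if some algorithm, reading any enumeration of any nonempty member, eventually settles on a correct description of it.

**Theorem 4.2 (learnability).** *For every arity and every $k\ge1$, the class $\mathcal H_k$ is identifiable in the limit from positive data.*

*Proof.* Enumerate the descriptions $H_0,H_1,\dots$ of members of $\mathcal H_k$. After $j$ samples, call $i\le j$ *consistent* if $H_i$ contains them. Output the least consistent $i$ such that every tuple of length at most $j$ in $H_i$ belongs to every consistent $H_{i'}$. If there is none, output $0$. This is computable because membership is decidable.

Let $i_0$ be the least index of the target $R$, which is expressible. Eventually $j\ge i_0$ and the samples include the set $T$ of Theorem 4.1. From then on every consistent hypothesis contains $R$, so $i_0$ qualifies. A consistent $i<i_0$ has $H_i\supsetneq R$, and is rejected once $j$ reaches the length of a tuple in $H_i\setminus R$. Hence the output converges to $i_0$. ∎

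The learner does not need to know $C$. The bound $k$ cannot be dropped: $\bigcup_k\mathcal H_k$ contains all finite relations and an infinite one, so it is not learnable [11].

### 4.3 Residually Free Monoids

A monoid is *residually free* if homomorphisms to free monoids separate its elements.

**Theorem 4.3.** *A finitely generated monoid is residually free if and only if it embeds in a finite direct product of free monoids.*

*Proof.* The "if" direction is immediate. Conversely, let $M$ be finitely generated and residually free. Every finitely generated free monoid embeds in $\Sigma^*$, so homomorphisms $M\to\Sigma^*$ separate the elements of $M$. By Ehrenfeucht's compactness theorem, these homomorphisms are the solutions of a finite system. By Theorem 2.1 with $k=1$, finitely many of them separate the elements of $M$. Their product is the required embedding. ∎

**Remark 4.1.** The analogue for groups is false. The fundamental group of a closed orientable surface of genus two is residually free [3]. However, each of its homomorphisms to a free group has a nontrivial kernel, and any two of its nontrivial normal subgroups intersect nontrivially. For groups, the factors must be allowed to be limit groups [4]. □

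## 5 Related Work

### 5.1 Learning from Positive Samples

Characteristic samples go back to Angluin [2]. Theorem 4.2 extends the reversal-free learnability theorem of [14] to all word equations and to bounded disjunctions, although it does not retain the efficiency of STP inference. The absence of quantifiers in the hypotheses matters: erasing pattern languages are expressible, yet they are not learnable over two, three or four letters [18].

### 5.2 Finiteness Theorems for Word Equations

The closest result we know is that of Nowotka and Saarela [16]: a nontrivial equation in one variable has at most three solutions, or has a solution set of the form $(pq)^*p$. This gives characteristic data for one variable and $k=1$. Sela [19] describes general solution sets by Makanin–Razborov diagrams and infinite generic sequences of solutions. We know of no earlier result giving finite characteristic data for general systems.

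### 5.3 Techniques

Lemma 3.2 adapts the classical bound on the exponent of periodicity [7, 15]. Lemma 3.4 combines factorizations in the style of [13, 17] with Guba's use of matrices and Hilbert's basis theorem [12].

Proposition 3.3 uses systems of isometries [10] and the pruning step of the Rips machine [5]. Its insertions are combinatorial Dehn twists. Lemma A.1 is a variant of Gaboriau's theorem on independent generators [9], proved with Makanin's transformation [15]. Unbounded periodicity in solution sets of quadratic equations is studied in [8].

## 6 Conclusions

Finitely many solutions determine all equational consequences of a system of word equations. As a result, word equations can be learned from positive samples, together with STPs and bounded disjunctions.

Our proof gives no value for $C$ and does not cover reversal. It also leaves open whether every ascending chain of solution sets stabilizes. The procedure of [14] for constrained Horn clauses relies on that property for CSTPs, and we claim no corresponding decision procedure for word equations.

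## Appendix A: Proofs

### A.1 Proof of Alignment (Lemma 3.1)

Comparing lengths gives $e=e'$. Let $p$ be the primitive root of $c$. Rewriting $pz$ to $zp$ preserves the value of a side for $z\in p^*$. It changes each product $u_0\cdots u_{t-1}$ or $v_0\cdots v_{t-1}$ only by a power of $p$ on the right. We may therefore assume that neither side contains $pz$, and it suffices to show that the sides are then identical.

If they are not, cancel their longest common prefix. Up to symmetry, the equation becomes $z^mU'=V'$, where $m\ge1$ and neither $U'$ nor $V'$ starts with $z$. Each of $U',V'$ is either constant or starts with $uz$, where $u$ is a nonempty word not ending in $p$. In the latter case $up$ is not a prefix of $p^\omega$, by primitivity.

Hence, for each of $U'$ and $V'$, the longest common prefix of its value with $p^\omega$ does not depend on $s\ge1$. Comparing the two sides determines $ms|c|$, so at most one $s\ge1$ works. This is a contradiction. ∎

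### A.2 Proof of Aperiodicity (Lemma 3.2)

Let $\ell=\|\mathcal E\|$ and drop the equations without variables. Fix a primitive word $p$.

A *$p$-point* of a word is the midpoint of an occurrence of $pp$. Distinct $p$-points are at least $|p|$ apart. A *run* is a maximal sequence of $p$-points at successive distances $|p|$, and its *exponent* is its number of points minus one. Inserting $p$ at a $p$-point raises the exponent of that run by one and preserves the other runs. A word is thus determined by its exponents and its *skeleton*, the word obtained by lowering all exponents to zero.

Let $g(x)$ be the skeleton of $h(x)$. Let $h_\xi$ be obtained by giving the runs of the words $g(x)$ the exponents $\xi$, so that $h=h_{\xi^0}$ for some $\xi^0$. For each equation $U=V$, the words $h_\xi(U)$ and $h_\xi(V)$ have the same skeleton, independent of $\xi$. So $h_\xi$ solves $\mathcal E$ exactly when $\xi$ satisfies one linear equation per run.

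We bound this linear system. Call a $p$-point of $g(U)$ or $g(V)$ *inner* if its occurrence of $pp$ lies within one variable occurrence. Every other $p$-point lies within $|p|$ of one of at most $3n$ maximal constant blocks, which may be empty. There are at most $\ell/|p|+9n$ such points.

Two inner points are never consecutive in a run. So an inner point that shares its run with another point is the first or last inner point of its occurrence, and there are at most $2n$ of these.

It follows that the constant terms sum to at most $\delta=\ell/|p|+11n$. Each side of a linear equation is a constant, a single unknown, or one of at most $2n$ expressions that together contain at most $2n$ occurrences of unknowns.

Merge unknowns that are equated, and substitute for those equated to constants, whose values are at most $\delta$. Apart from unconstrained unknowns, what remains is a system $A\xi=d$ with at most $2n$ equations and $4n$ occurrences of unknowns. Thus $A$ ranges over a finite set depending on $n$, and $\|d\|_1\le(4n+1)\delta$.

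By Gordan's lemma, the monoid of nonnegative integer solutions $(\xi,d^+,d^-)$ of $A\xi+d^-=d^+$ is finitely generated. Write our solution as a sum of generators, taking $d^\pm$ to be the positive and negative parts of $d$. At most $\|d\|_1$ summands have $(d^+,d^-)\ne0$. Hence there is $K_0=K_0(n,k)$ with the following property: if an exponent exceeds $K_0(\ell/|p|+1)$, then $\xi^0\ge(k+2)\eta$ for some nonzero integer vector $\eta\ge0$ solving the homogeneous system. For an unconstrained unknown this is immediate.

In that case, consider the solutions with exponents $\xi^0+(s-k-2)\eta$. Those with $1\le s\le k+1$ are shorter than $h$, so two of them satisfy the same $E_\kappa$. The family arises by inserting copies of $z=p^s$ into fixed words. By Lemma 3.1, its member $h$ also satisfies $E_\kappa$, a contradiction.

So all exponents are at most $K_0(\ell/|p|+1)$, for every primitive $p$. A factor violating (AP) would give a primitive $p$ with $|p|\le r/K$ and an exponent of at least
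$$r/|p|-3\ \ge\ (K/2)(\ell/|p|+1)-3.$$
Taking $K=2K_0+8$ excludes this. ∎

### A.3 Proof of Density (Lemma 3.4)

Treat the negligible values of $\gamma_0$ as constants, and let $v_1,\dots,v_q$ be its other values. Choose a negligible $r\ge K\|\mathcal E\|$ that is at least the total length of the constants. Write $v_i=v'_is_i$ with $|s_i|=r$. Call the prefixes and suffixes of length $r$ of the $v_i$ *markers*.

For each equation of $\mathcal G$, cut the common value of its two sides at both ends and at the start of every occurrence of a marker. Every occurrence of $v'_i$ coming from a variable begins and ends at a cut, and the cuts inside it depend only on $v_i$.

On either side, these occurrences leave finitely many *gaps*, each of length at most $2r$. By (AP), two occurrences of the same marker start more than $r/K$ apart. So the gaps are cut into finitely many pieces, all negligible.

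Let $\Gamma$ consist of $\Sigma$ and one new letter for each distinct such piece. Encode every piece between consecutive cuts by its new letter if it has one, and by itself otherwise. Let $b$ be the decoding morphism. Replacing the gaps by their encodings, and the occurrences of $v'_i$ by variables, gives an ordinary system $\mathcal G'$ over $\Gamma$. The encodings $g_i$ of the $v'_i$ solve it.

Every ordinary solution $u=(u_i)$ of $\mathcal G'$ gives a negligible solution $(b(u_i)s_i)$ of $\mathcal G$. The value of the given polynomial $f$ there is $F_u(\theta)$, where $F_u$ is an ordinary integer polynomial depending on $u$. The finite tuple $\theta$ is independent of $u$: it lists the coefficients of $f$ and the matrix entries of the $s_i$ and of the words in $b(\Gamma)$.

By Hilbert's basis theorem, finitely many $F_u$ generate the ideal generated by all of them. By hypothesis these generators vanish at $\theta_j$ for almost all $j$. For those $j$, every $F_u$ vanishes at $\theta_j$. Taking $u$ to be the $j$-th component of $(g_i)$ gives $f(\gamma_0)=0$. ∎

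### A.4 Proof of Pumping (Proposition 3.3)

#### A.4.1 Bands

Let $W$ be the concatenation of the words $h(x)$, and let $W[a,b]$ be its factor between positions $a\le b$. The *shadow* of a hyperinteger $a$ is $\bar a=\lim a_j/N_j$. Each non-negligible $h(x)$ occupies an open subinterval of $(0,1)$, called a *cell*.

A *band* $(A,t)$ consists of a nonempty open interval $A$ and a hyperinteger $t$ such that:

- each of its *bases* $A$ and $A+\bar t$ lies in a cell;
- $W[a,b]=W[a+t,b+t]$ whenever $\bar a,\bar b\in A$.

Its *length* is $|A|$, and it acts on $A$ as translation by $\bar t$. Bands can be restricted, inverted and composed. By (AP),
$$t\ne0\ \Longrightarrow\ |A|\le K|\bar t|.\tag{1}$$
In particular, $\bar t=0$ implies $t=0$.

A set of bands $\mathcal B'$ *generates* $\mathcal B$ if each band of $\mathcal B$ can be cut at finitely many points into compositions of restrictions of bands of $\mathcal B'$ and their inverses. The empty composition is allowed. Generation is transitive.

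**Lemma A.1.** *Let $D\subseteq(0,1)$ be a finite union of intervals. Every finite set of bands with bases in $D$ is generated by a finite set of bands with bases in $D$ and total length at most $|D|$.*

*Proof.* We use induction on the number of bands. Orient every band so that $\bar t\ge0$, and call the left end of $A$ its *start*. The *front* $\phi$ is the least start. Repeat the following steps.

- *Transfer.* If several bands start at $\phi$, let $(A_1,t_1)$ be a longest one and $(A_2,t_2)$ another. Replace the latter by $(A_2+\bar t_1,\,t_2-t_1)$, inverted if necessary.
- *Split.* If only $(A,t)$ starts at $\phi$, let $\phi'$ be the minimum of the right end of $A$ and the other starts. Set aside the restriction to $(\phi,\phi')$ and keep the rest of the band.

The current bands and those set aside always generate the original ones. Those set aside have total length at most $|D\cap(0,\phi)|$, and the current ones have bases in $D\cap(\phi,1)$. So it suffices, at some stage, to generate the current bands with total length at most $|D\cap(\phi,1)|$.

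If a band is used up, or has $\bar t=0$ and can be dropped by (1), the induction hypothesis does this. Otherwise the process is infinite, and every split is followed by a transfer.

A transfer moves a base to the right by $\bar t_1\ge|A_1|/K$, and left ends of bases never move left. So the lengths $|A_1|$ at successive transfers tend to zero. Call a band *long* if its length does not tend to zero. A long band is at the front only finitely often. In particular, not all bands are long.

Go to a stage after which no long band is at the front, and let $\psi$ be the supremum of all fronts. The long bands no longer change, and their bases lie in $D\cap(\psi,1)$. By induction they are generated with total length at most $|D\cap(\psi,1)|$.

The other bands shrink to zero, and do so only through splits. Those splits set aside disjoint subintervals of $D\cap(\phi,\psi)$, so these bands have total length at most $|D\cap(\phi,\psi)|$ at the present stage. Adding the two bounds finishes the proof. ∎

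#### A.4.2 Pumps

Under $h$, the two sides of each equation of $\mathcal E$ spell the same word. Each non-negligible overlap of a variable occurrence on the left with one on the right defines a band. Let $\mathcal B$ be the finite set of these bands. If $D$ is a finite union of open intervals invariant under $\mathcal B$, let $\mathcal B_D$ consist of the restrictions of the bands $(A,t)\in\mathcal B$ to the components of $A\cap D$.

A *pump* consists of a nonempty hyperword $c$ and a finite multiset of positions of $W$, its *sites*. Let $W_s[a,b]$ be $W[a,b]$ with $c^s$ inserted at each site in it, with multiplicity. The pump *respects* $(A,t)$ if:

- no site has its shadow at an end of a base;
- $W_s[a,b]=W_s[a+t,b+t]$ for all $s$, whenever $\bar a,\bar b\in A$ are close enough to the left and right ends of $A$.

Respect is preserved by inverting bands, composing them, and reassembling a band that was cut.

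We use the following consequence of Imanishi's theorem [10, Theorem 3.1].

> *Consider finitely many translations between open subintervals of finitely many disjoint bounded intervals. If some orbit is infinite, then there is a nonempty invariant finite union of open intervals in which every orbit is dense.*

**Lemma A.2.** *There are a nonempty $\mathcal B$-invariant open set $D$, with finitely many components $J_1,\dots,J_m$ each lying in a cell, and a pump respecting $\mathcal B_D$, such that:*

- *the shadows of the sites lie in $D$ and meet every $J_i$;*
- *$c$ is a factor of some $h(x)$, and $\overline{|c|}<|J_i|/K$ for all $i$.*

*Proof.* Call a real number *generic* if it lies outside the countable group generated by $\mathbb Q$ and by the ends and translation amounts of all intervals and bands introduced so far.

Suppose first that a generic point of a cell has a finite orbit $O$. Take $D=O+(-\delta,\delta)$ for small $\delta$. By (1), the hyperinteger translations sum to zero around every cycle in $O$. So we can choose one site over each point of $O$ in such a way that the bands carry sites exactly to sites. Any letter of $W$ serves as $c$.

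Otherwise, let $D$ be given by Imanishi's theorem. By Lemma A.1, $\mathcal B_D$ is generated by a set $\mathcal B'$ with bases in $D$, total length at most $|D|$, and no zero translations. Cut the bands of $\mathcal B'$ at the ends of all restrictions used in this generation. It suffices to find a pump with generic shadows that respects $\mathcal B'$.

Form a graph on the generic points of $D$. For each $(A,t)\in\mathcal B'$ and each generic $p\in A$, it has an edge *at $p$*, joining $p$ to $p+\bar t$. Degrees are bounded, and every component is dense in $D$. Cutting bands further at nongeneric points does not change the graph.

**Step 1: there is a finite $R$ such that every vertex is within distance $R$ of every $J_i$.** It suffices to prove this for moves by $\mathcal B_D$, since each such move is a path of bounded length.

Let $u$ satisfy $(u,u+\delta)\subseteq D$ for small $\delta$. Let $O$ be the set of $u'$ such that some composition maps $(u,u+\delta)$ onto $(u',u'+\delta)$ for some $\delta>0$. If $O$ were finite, the orbit of $u+\delta$ would be finite for small $\delta$. So $O$ is an infinite subset of the closure of $D$. It therefore contains a point of $D$, whose orbit meets $J_i$.

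Thus a single composition maps a right neighborhood of $u$ into $J_i$. The same holds on the left, and compactness of the closure of $D$ gives $R$.

**Step 2: pruning.** In successive rounds, delete all vertices of degree one. Components remain connected and infinite, and each deleted vertex takes exactly one edge with it. After each round, the vertices and edges are parametrized by finitely many intervals with nongeneric ends. The measure of the edges remains at most that of the vertices.

If pruning stops, all remaining degrees are at least two and their average is at most two. Degrees are constant on intervals, so they all equal two. Each original component is then a two-way infinite path with finite trees attached. In this case, cut the bands so that each has all or none of its edges on these paths.

If pruning never stops, there are arbitrarily long sequences of edges in which each edge cuts off a finite tree containing the preceding ones.

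In both cases, cut the bands at rational points to make them shorter than a number $\varepsilon$, fixed in Step 4.

**Step 3: choosing multiplicities.** We find a band $(A,t)$, possibly after inversion, distinct vertices $p,q\in A$, and a finitely supported function $\nu$ from vertices to $\mathbb N$. With $\tau=\bar t$, they will satisfy:

- **(i)** The support of $\nu$ is connected and contains $q$ and $p+\tau$. The edges meeting it form a tree.
- **(ii)** $\nu$ agrees on the two ends of every edge, except the edges of this band at $p$ and $q$. Moreover, $\nu(p)+\nu(q)=\nu(p+\tau)+\nu(q+\tau)$.
- **(iii)** $\nu$ vanishes strictly between $p$ and $q$.

Suppose that pruning never stops. By the pigeonhole principle, some edge cuts off a finite tree $T$ containing another edge of the same band. Orient the band so that the cutting edge is at $q\in T$. Let $p$ be a point of $(T\cap A)\setminus\{q\}$ nearest to $q$. The edge at $p$ lies in $T$ and separates a subtree $T'$ from $q$. Put
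$$\nu=\begin{cases}1_T-1_{T'}&\text{if }p\in T',\\ 1_T+1_{T'}&\text{if }p+\tau\in T'.\end{cases}$$
The equality in (ii) reads $0+1=1+0$ in the first case and $1+1=2+0$ in the second. The other conditions hold by construction.

Suppose that pruning stops. Take one of the infinite paths and a band whose edges lie on such paths. List the positions of that band's edges in their order along the path. They are dense in the base, so the list is not monotone. Hence it has consecutive terms $p_1,p_2,p_3$ with $p_2$ not between $p_1$ and $p_3$.

Two of these three edges are traversed in the same direction. Let $T$ be the finite tree between them. Name their positions $p,q$ so that $T$ contains $q$ and $p+\tau$, and put $\nu=1_T$. Conditions (i) and (ii) are clear. The set $T\cap A$ contains a point other than $q$ only if $\{p,q\}=\{p_1,p_3\}$, and that point is $p_2$. This gives (iii).

**Step 4: the support meets every $J_i$.** At most $M$ vertices lie within distance $R$ of the ends of the two exceptional edges, where $M$ is independent of $\varepsilon$. Paths with at most $M+1$ edges have only finitely many displacements. Since $0<|p-q|<\varepsilon$, the graph distance from $q$ to $p$ exceeds $M+1$ when $\varepsilon$ is small. Fix such an $\varepsilon$ with $\varepsilon<\min_i|J_i|/K$.

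By (i), the support has more than $M$ vertices. One of them is therefore farther than $R$ from the exceptional edges. By (ii), $\nu$ is positive on the whole ball of radius $R$ around it, and this ball meets every $J_i$.

**Step 5: the pump.** By (i), we can choose a position $\hat u$ with shadow $u$ for each end $u$ of an edge meeting the support, so that these edges correspond to exact hyperinteger translations. Make $\hat u$ a site of multiplicity $\nu(u)$. Let $c$ be the factor of $W$ between $\hat p$ and $\hat q$.

By (ii), every other band carries sites exactly to sites, with multiplicities. So does $(A,t)$ outside the closed interval between $\hat p$ and $\hat q$. By (ii) and (iii), insertion turns both that interval and its image into
$$c^{\,1+s(\nu(p)+\nu(q))}.$$
The pump therefore respects all bands. ∎

#### A.4.3 Proof of Proposition 3.3

Apply Lemma A.2. Choose non-overlapping factors $w_i=W[a_i,b_i]$, each inside some $h(x)$, with $(\bar a_i,\bar b_i)=J_i$. The sites factorize each $w_i$ with $d_i\ge1$, a multiple site contributing empty factors. Since $|c|<|w_i|/K$, property (3) follows from (AP).

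Let $U=V$ be an equation of $\mathcal E$, with common value $Z$ under $h$. The constants of $\mathcal E$ are negligible and $D$ is invariant. So the occurrences of the $w_i$ coming from $\sigma(U)$ and those coming from $\sigma(V)$ cover the same part of $Z$, up to negligible length.

Choose finitely many disjoint factors $Z_1,\dots,Z_q$ of $Z$ that overlap none of these occurrences and cover the rest up to negligible length. Then
$$\sigma(U)=A_0Z_1A_1\cdots Z_qA_q,\qquad \sigma(V)=B_0Z_1B_1\cdots Z_qB_q,$$
where the $A_i$ and $B_i$ have negligible constants. Let $\mathcal F$ consist of the equations $A_i=B_i$, for all equations of $\mathcal E$. Property (1) is immediate, and $(w_1,\dots,w_m)$ solves $\mathcal F$.

Finally, all copies of sites in $Z$, from either side, lie in finitely many disjoint factors with the following description. Each reads $W[a,b]$ on the left and $W[a+t,b+t]$ on the right, for a band $(A,t)\in\mathcal B_D$ with $\bar a,\bar b$ close to the ends of $A$. Each lies within a single equation $A_i=B_i$. Since the pump respects $\mathcal B_D$, insertion preserves the equality of these factors, and it changes nothing else. This proves property (2). ∎
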